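# Quantitative screens from Reed-Solomon codes: the exact number of pools for convex decoding of random positives

Claude

*Autonomous unpublished manuscript*

Many pooled assays report amounts, and are decoded by searching for nonnegative amounts that explain the readings. We determine, to first order, how many pools this requires when a random set of $d$ out of $n$ specimens is positive, with arbitrary amounts. Suppose each specimen enters at most $w$ pools, in integer volumes of at most $V$, and put $W=\min(w,d)$. Assume that $d\le n^{1-c}$ for a fixed $c>0$, that $W\ge(\ln n)^{10}$, and that $V^2W$ exceeds every power of $\ln n$. Then the threshold is
$$2d\,\max\Big\{1,\ \frac{\ln(n/d)}{\ln (V^2W)}\Big\}.$$
For 0/1 designs of unrestricted weight and $d=n^\theta$, this is $2d\max\{1,(1-\theta)/\theta\}$, whereas a random projection needs about $2d\ln(n/d)$ measurements. Explicit designs built from Reed-Solomon codes attain the threshold and tolerate inverse-polynomial noise. The results are asymptotic and concern almost all sets of positives.

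pooling designs | compressed sensing | Reed-Solomon codes | linear programming | neighborly polytopes

## Significance

Known guarantees for convex decoding of 0/1 pooling designs cost a logarithmic number of pools per positive specimen. We show that the logarithm can be removed for nonnegative signals on random supports of size $n^\theta$. When $\theta\ge1/2$, about two pools per positive suffice, and no matrix with real entries does better. The main tool is an identity that lets equal aliquots, arranged by a Reed-Solomon code, imitate a wide range of pipetting volumes with few additional pools.

## Introduction

Erlich et al. [10] describe a screen by $y=Mx+e$, where $x$ lists the amounts in the $n$ specimens and $M_{ij}$ is the volume of specimen $j$ in pool $i$. They ask for designs that are light and perform well on average, and they advocate the Reed-Solomon (RS) designs of Kautz and Singleton [15]. Their guarantees concern Boolean readings, for which RS designs are now known to need only $O(d\log n)$ pools on average [14, 21]. Their dye experiment, however, has real-valued readings and uses a convex decoder. This raises the question of how few pools such an experiment can use, given limits on weight and volume.

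With unrestricted entries, $2d+1$ rows of a Vandermonde matrix determine every nonnegative $d$-sparse vector [7]. Such volumes cannot be pipetted. A random projection needs $(2+o(1))d\ln(n/d)$ rows for a random support of size $d=n^\theta$ [8]. Among 0/1 matrices, expanders and Bernoulli matrices recover all supports with $O(d\ln(n/d))$ rows [2, 16, 17, 22]. In simulations, structured 0/1 matrices show the same phase transition as Gaussian ones [19].

For $d=n^\theta$, designs with $O(d)$ rows are known if one gives something up. Bshouty and Mazzawi [3] prove that such 0/1 matrices exist for real amounts, without a convex decoder. Hahn-Klimroth and Müller [13] give a special-purpose decoder for amounts that are bounded integers. Bakshi et al. [1] use complex entries and a peeling decoder. To our knowledge, no published 0/1 design with $o(d\ln(n/d))$ rows supports convex decoding in this regime. Here we construct such designs and find the best possible constant.

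## Challenges and Results

**What the screen must guarantee.** A design *resolves* a set $\Lambda$ of specimens if every nonnegative $x$ supported in $\Lambda$ is the only nonnegative vector with readings $Mx$. A linear program, or nonnegative least squares, then returns $x$ without knowing how the design was built. In the spirit of the average disjunctness of [10], we ask that almost all sets of size $d$ be resolved. If specimens are assigned to columns at random, this covers any fixed set of at most $d$ positives with high probability.

**The threshold.** A $(w,V)$-*design* has entries in $\{0,\dots,V\}$ and at most $w$ nonzero entries per column. Put $W=\min(w,d)$ and assume throughout that, for a fixed $c>0$,
$$d\le n^{1-c},\qquad W\ge(\ln n)^{10},\qquad \frac{\ln(V^2W)}{\ln\ln n}\to\infty. \tag{1}$$
Define
$$\tau=\max\Big\{1,\frac{\ln(n/d)}{\ln(V^2W)}\Big\},\qquad T=2\tau d. \tag{2}$$
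We prove two statements for every fixed $\varepsilon\in(0,1/2]$.

- An explicit $(w,V)$-design with at most $(1+\varepsilon)T$ pools resolves all but an $n^{-\omega(1)}$ fraction of the $d$-sets (Theorem 1).
- Every $(w,V)$-design with at most $(1-\varepsilon)T$ pools resolves only an $o(1)$ fraction (Theorem 2).

**Consequences.** Take $V=1$, $w\ge d$ and $d=n^\theta$. For $\theta\ge1/2$ the threshold is $2d$, which is also the limit for arbitrary real matrices. Geometrically, we obtain $n$ vertices of a cube of dimension $(2+\varepsilon)d$ such that almost every $d$ of them span a face of their convex hull.

For $\theta<1/2$ the threshold is Djackov's counting bound [5], which applies to every decoder even if all positive amounts equal 1. In this range, neither real-valued amounts nor convex decoding costs anything to first order.

Formula (2) also prices the laboratory's resources. As long as $w\le d$, multiplying the volume range by a factor is worth as much as multiplying the weight by the square of that factor.

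**Noise.** On the same sets $\Lambda$, suppose $y=Mx+e$ and $\hat x\ge0$ minimizes $\|M\hat x-y\|_1$. Then $\|\hat x-x\|_1\le n^{O(1)}\|e\|_1$, so readings with $O(\log n)$ bits of precision suffice for inverse-polynomial accuracy.

**Scope.** We claim nothing for noise of constant relative size. Indeed, constant-factor stable recovery is known to need $\Omega(d\ln(n/d))$ rows [6]. Our pools have unequal sizes, and the estimates take effect only for very large $n$. We do not treat signed amounts or guarantees for all supports.

## Reed-Solomon pools imitate volumes

Suppose the specimens are divided into 256 blocks. We would like one pool per block, with each specimen added in a prescribed volume between 0 and 6, but we can only dispense equal aliquots. Writing the volumes in binary would take 768 pools. The following scheme takes 352.

Name the blocks by the polynomials of degree at most one over $\mathbb F_{16}$. Prepare the 96 pools of the RS design with six layers, and one *correction pool* for each block. A specimen in block $f$ with desired volume $s$ goes into the RS pools of $f$ in the first $s$ layers. It also goes into the correction pool of every other block that uses one of those $s$ pools.

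To read block $g$, add its six RS readings and subtract its correction reading. A specimen of $g$ is counted $s$ times. Any other specimen cancels, because two blocks share at most one RS pool.

Over $\mathbb F_q$, this imitates volumes up to $\varepsilon q$ with a fraction $\varepsilon$ of extra pools and weight at most $q^2$. The decoder need not perform the subtraction, because resolving a set depends only on the row space of $M$.

Extracting large integer weights from 0/1 rows goes back to the coin-weighing schemes of Lindström [18] and Cantor and Mills [4]. Giving each symbol many disjoint recovery sets is the idea behind codes for private information retrieval [11].

## Two pools per positive

We next describe the design to be imitated. Divide the specimens into blocks with about $\sqrt{\ln n}$ positives each. Divide each block into so many cells that two positives rarely share one. Within a cell, name each specimen by a fraction $\beta/\alpha$. Numerators and denominators up to about $\sqrt{n/d}$ provide enough names.

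A specimen with amount $x$ in cell $j$ places mass $\alpha x$ at the integer $2j$ and mass $\beta x$ at $2j+1$. The pools of the block measure moments of these masses. Masses on $K$ adjacent pairs are determined by $2K+1$ moments, as in Gale's description of the cyclic polytope [12]. Thus two pools per positive reveal both masses in every cell.

The ratio of the two masses names the specimen, in the manner of the peeling decoder in [1]. A convex decoder could still explain that ratio by a mixture of specimens. One more pool, with volumes following the convex function $\beta^2/\alpha$, excludes mixtures in all cells of the block at once. A few blocks are overfull or contain a collision, and an ordinary RS design with $o(d)$ pools takes care of them.

This uses about $2d$ pools with volumes up to about $\sqrt{n/d}$. The imitation supplies volumes up to about $V\sqrt W$. If that range is too short, we trade pools for range at the exact rate $\ln\sqrt{n/d}\,/\ln(V\sqrt W)$, including fractional rates. The result is (2).

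## Appendix

**Mathematical background and definitions.** We identify the specimens, or items, with $[n]=\{1,\dots,n\}$, and regard a row of a matrix as a function on $[n]$. We write $L=\ln n$. Asymptotic statements are for $n\to\infty$ under (1), and implied constants may depend on $c$ and $\varepsilon$.

**Definition 1** (Resolved set)**.** *A vector $h\in\mathbb R^n$ is $\Lambda$-admissible if $h_z\ge0$ for all $z\notin\Lambda$. A matrix $M$ resolves $\Lambda$ if no nonzero $\Lambda$-admissible $h$ has $Mh=0$. It $\kappa$-resolves $\Lambda$ if $\|h\|_1\le\kappa\|Mh\|_1$ for every $\Lambda$-admissible $h$.*

This agrees with the main text. If $x\ge0$ is supported in $\Lambda$ and $x'\ge0$, then $x'-x$ is admissible. Conversely, every admissible $h$ has this form, with $x=\|h\|_\infty\mathbf 1_\Lambda$. Both properties pass from $\Lambda$ to its subsets. If $M$ $\kappa$-resolves $\Lambda$, the estimate $\hat x$ of the main text satisfies
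$$\|\hat x-x\|_1\le\kappa\|M(\hat x-x)\|_1\le2\kappa\|e\|_1.$$

**Definition 2** (Profile)**.** *Fix a partition of $[n]$ into $B$ blocks. A profile is a function $s:[n]\to\mathbb Z_{\ge0}$, and its height is its maximum. Its rows are the $B$ functions $s\mathbf 1_b$, one for each block $b$.*

We use two standard Chernoff bounds. A binomial variable of mean $\mu$ deviates from $\mu$ by a fixed factor with probability $e^{-\Omega(\mu)}$. Also, if $X$ is a sum of independent variables in $[0,a]$ with $\mathbb EX\le\mu<x$, then
$$\Pr(X\ge x)\le(e\mu/x)^{x/a}. \tag{3}$$

**Imitating volumes.** The first proposition is the general form of the 352-pool example.

**Proposition 1.** *Let $q$ be a prime power, let $1\le m\le q$, and let $s$ be a profile of height at most $mV$. There is an $(mq+1,V)$-design with $\lceil B/q^2\rceil(q^2+mq)$ rows such that each row of $s$ is a sum of $m$ rows of the design minus one other.*

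*Proof.* Divide the blocks into groups of at most $q^2$, and give each group its own pools. Within a group, index the blocks by polynomials of degree at most one over $\mathbb F_q$. Fix distinct $a_1,\dots,a_m\in\mathbb F_q$. The group has a pool $R_{i,y}$ for each $i\in[m]$ and $y\in\mathbb F_q$, and a pool $C_g$ for each of the $q^2$ polynomials $g$.

Let $z$ lie in block $f$. Write $s(z)=Vj-v$ with $0\le j\le m$ and $0\le v<V$. Place

- $V$ units of $z$ in $R_{i,f(a_i)}$ for each $i\le j$;
- $V$ units of $z$ in $C_g$ for each $g\ne f$ that agrees with $f$ at some $a_i$ with $i\le j$;
- $v$ units of $z$ in $C_f$.

At most $j+j(q-1)+1\le mq+1$ pools are used.

Now evaluate $\sum_{i=1}^mR_{i,g(a_i)}-C_g$ at $z$. If $g=f$, the value is $Vj-v=s(z)$. If $g\ne f$, the two polynomials agree at no more than one point. The sum and $C_g$ are then both $V$ or both $0$, so the value is $0$. Hence this combination is the row of $s$ for block $g$. □

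Splitting volumes into digits multiplies the number of profiles by an integer. To obtain the right constant for every $d$, we need fractional factors as well.

**Proposition 2.** *For each $\varepsilon\in(0,1/2]$ there are $H_0$ and $C$ with the following property. Let $H\ge H_0$ and $P\ge2$ be integers, and put $\rho=\max\{1,\ln P/\ln H\}$. Given $g$ profiles of height at most $P$, one can construct at most $(1+\varepsilon)(g+\lceil2/\varepsilon\rceil)\rho$ profiles of height at most $H$ such that each given profile is an integer combination of the new ones. The absolute values of the coefficients in each combination sum to at most $P^C$.*

*Proof.* If $P\le H$, keep the given profiles. If $\rho\ge1/\varepsilon$, write each in base $H$, using at most $\rho+1\le(1+\varepsilon)\rho$ digits. We may therefore assume $P=H^\rho$ with $1<\rho<1/\varepsilon$.

We first replace $j$ profiles $s_1,\dots,s_j$ of height at most $\eta^{j+1}$, where $\eta$ is a positive integer, by $j+1$ profiles $u_0,\dots,u_j$ of height at most $2j\eta^j$, in such a way that
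$$s_i=\eta u_{i-1}-u_i\qquad(1\le i\le j). \tag{4}$$
Fix an item. Suppose first that only one of its values, $s_i=s$, is nonzero. Put $k=\lceil s/\eta^i\rceil$ and
$$u_l=\eta^lk\quad(l<i),\qquad u_l=\eta^{l-i}(\eta^ik-s)\quad(l\ge i).$$
These nonnegative integers satisfy (4). For $l<i$ we have $u_l\le s/\eta+\eta^{i-1}\le2\eta^j$. For $l\ge i$ we have $u_l<\eta^l\le\eta^j$. For general values, add the $j$ solutions obtained in this way.

Starting from height at most $P'\ge1$, take $\eta=\lceil P'^{1/(j+1)}\rceil$. The new height is then at most $j2^{j+1}P'^{\,j/(j+1)}$.

Now let $a=\lceil2/\varepsilon\rceil$ and $b=\lfloor a\rho\rfloor+2$, both bounded in terms of $\varepsilon$. Divide the given profiles into groups of $a$, padding with zero profiles. Apply the replacement to each group for $j=a,\dots,b-1$ in turn. The exponents telescope, so each group becomes $b$ profiles of height
$$O(P^{a/b})=O(H^{1-1/b}),$$
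which is at most $H$ when $H_0$ is large. The total number of profiles is
$$\lceil g/a\rceil b\le(g+a)(\rho+2/a)\le(1+\varepsilon)(g+a)\rho.$$
There are boundedly many replacements, and each multiplies the coefficient sum by at most $\eta+1=O(P)$. □

**Resolving a block.** Let $J,K,U$ be positive integers. Divide a block $b$ into cells $1,\dots,J$. Label the items of each cell by distinct pairs $(\alpha,\beta)\in[U]^2$ with $\gcd(\alpha,\beta)=1$. The number of such pairs is at least $U^2(1-\sum_{i\ge2}i^{-2})\ge U^2/3$.

For an item $z$ in cell $j$ with label $(\alpha,\beta)$, define
$$\mu_i(z)=\alpha(2j)^i+\beta(2j+1)^i\quad(0\le i\le2K),\qquad \gamma(z)=\lfloor2U^3\beta^2/\alpha\rfloor. \tag{5}$$
Put $E=(2J+2)^{2K}$. Each $\mu_i$ has height at most $2UE$, and $\gamma$ has height at most $2U^5$.

**Definition 3** (Good block)**.** *A block is good for $\Lambda$ if it contains at most $K$ elements of $\Lambda$, no two in the same cell. Otherwise it is bad.*

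**Proposition 3.** *Let $b$ be good for $\Lambda$, and let $h$ be $\Lambda$-admissible. Suppose that $|\sum_{z\in b}s(z)h_z|\le\Delta$ for each profile $s$ in (5). Then*
$$\sum_{z\in b}|h_z|\le50KU^7E^2\Delta.$$

*Proof.* Let $O$ be the set of cells of $b$ that meet $\Lambda$. For a polynomial $F$ of degree at most $2K$, write $F[z]=\alpha F(2j)+\beta F(2j+1)$. This function is the combination of the $\mu_i$ given by the coefficients of $F$. If their absolute values sum to at most $E$, then
$$\Big|\sum_{z\in b}F[z]h_z\Big|\le E\Delta. \tag{6}$$

*Unoccupied cells.* Take $F(X)=\prod_{j\in O}(X-2j)(X-2j-1)$, whose coefficient sum is at most $E$. It vanishes at $2j$ and $2j+1$ for $j\in O$. At every other integer it is at least 1, being a product of pairs of consecutive nonzero integers. Since $h\ge0$ on the cells outside $O$, inequality (6) shows that the sum of $h$ over those cells is at most $E\Delta$.

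*Two sums in each occupied cell.* Fix $j\in O$. Among the $2|O|$ nodes $2j',2j'+1$ with $j'\in O$, let $G$ be the Lagrange polynomial equal to 1 at $2j$ and to 0 at the others. Its denominator is a nonzero integer. Hence its coefficient sum, and its absolute value at each of $2,\dots,2J+1$, are at most $E$.

Thus $G[z]=\alpha$ on cell $j$, $G[z]=0$ on the other cells of $O$, and $|G[z]|\le2UE$ elsewhere in $b$. By (6) and the previous paragraph,
$$\Big|\sum_{z\in\text{cell }j}\alpha h_z\Big|\le3UE^2\Delta,\qquad\Big|\sum_{z\in\text{cell }j}\beta h_z\Big|\le3UE^2\Delta. \tag{7}$$
The second inequality is obtained in the same way from the node $2j+1$.

*Excluding mixtures.* Let $z_j$ be the element of $\Lambda$ in cell $j\in O$, with label $(\alpha_0,\beta_0)$. Let $\delta(z)\in[0,1)$ be the fractional part discarded in the definition of $\gamma(z)$. With $\lambda=\beta_0/\alpha_0$, define on cell $j$
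$$\ell_j(z)=2U^3(2\lambda\beta-\lambda^2\alpha)-\frac{\delta(z_j)}{\alpha_0}\,\alpha.$$
This is a linear form in $(\alpha,\beta)$ whose two coefficients have total absolute value at most $7U^5$. Moreover,
$$\gamma(z)-\ell_j(z)=\frac{2U^3(\alpha_0\beta-\alpha\beta_0)^2}{\alpha\alpha_0^2}-\delta(z)+\delta(z_j)\frac{\alpha}{\alpha_0}.$$
The right side is 0 at $z_j$. At any other item of the cell it is at least 1, because distinct labels are not proportional and $\alpha\alpha_0^2\le U^3$.

Let $S$ be the sum of $h$ over the items outside $\Lambda$ in the cells of $O$. Since $\gamma(z)h_z\ge0$ on the other cells, (7) gives
$$S\le\sum_{j\in O}\ \sum_{z\in\text{cell }j}(\gamma(z)-\ell_j(z))h_z\le\Delta+K\cdot7U^5\cdot3UE^2\Delta\le22KU^6E^2\Delta.$$

*The positives.* The first inequality in (7) now gives $\sum_{j\in O}|h_{z_j}|\le3KUE^2\Delta+US$. Adding this to the bounds on $S$ and on the unoccupied cells proves the claim. □

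**The bad blocks.** Fix $\varepsilon\in(0,1/2]$ and set
$$N=\lceil\sqrt L\rceil,\quad K=\lceil(1+\varepsilon)N\rceil,\quad B=\lceil d/N\rceil,\quad J=\lceil L^6\rceil,\quad Q=\Big\lceil\frac n{BJ}\Big\rceil,\quad U=\lceil\sqrt{3Q}\rceil.$$
Distribute the items, in order, among $B$ blocks of $J$ cells, with at most $Q$ items per cell. There are enough labels because $U^2/3\ge Q$. By (1), for large $n$,
$$JQ=(1+o(1))\frac{nN}d,\qquad Q\le\frac nd,\qquad \ln E=O(\sqrt L\ln L)=o(\ln(n/d)). \tag{8}$$

Let $q_0$ be the largest power of two not exceeding $d/L^4$, and let $m_0=\lceil L^3\rceil$. Then $m_0\le q_0$ for large $n$. Let $M_0$ be the RS design over $\mathbb F_{q_0}$ with $m_0$ layers on the first $n$ polynomials in lexicographic order. That is, each evaluation point gives a layer of $q_0$ pools, and an item enters the pool named by the value of its polynomial. This design has the following properties.

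- It has $m_0q_0=o(d)$ rows and column weight $m_0$.
- Two items share at most $L$ pools, since the degrees are at most $L/\ln q_0\le L$.
- Each pool contains at most $\lceil n/q_0\rceil\le4nL^4/d$ items. Indeed, a run of $q_0$ polynomials differing only in the constant term takes each value once at each point.

**Proposition 4.** *Include each item in $\Lambda$ independently with probability $p=(1+\varepsilon/2)d/n$. Let $\Lambda^*$ be the part of $\Lambda$ lying in bad blocks. With probability $1-n^{-\omega(1)}$, every item $z$ belongs to a pool of $M_0$ that contains no element of $\Lambda^*\setminus\{z\}$.*

*Proof.* By (8), a block contains on average at most $(1+\varepsilon/2+o(1))N$ elements of $\Lambda$, and $Qp\le2N/J$.

Condition on $u\in\Lambda$. For the block of $u$ to be bad, one of three things must happen: it contains $K$ other elements of $\Lambda$, another element shares the cell of $u$, or two other elements share a cell. The conditional probability is therefore at most
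$$e^{-\Omega(N)}+Qp+J(Qp)^2=O(L^{-5}). \tag{9}$$
Also, by (3), the probability that some block contains more than $L$ elements of $\Lambda$ is at most $B(2eN/L)^L=n^{-\omega(1)}$.

Fix $z$, and let $\nu(u)$ be the number of pools of $M_0$ shared by $u$ and $z$. For each block $b$, put
$$Y_b=\sum_{u\in(\Lambda\cap b)\setminus\{z\}}\nu(u)$$
if $b$ is bad and $|\Lambda\cap b|\le L$. Otherwise put $Y_b=0$. The $Y_b$ are independent and lie in $[0,L^2]$. By (9) and the bound on pool sizes,
$$\mathbb E\sum_bY_b\le m_0\cdot\frac{4nL^4}d\cdot p\cdot O(L^{-5})=O(m_0/L).$$
Hence (3) gives
$$\Pr\Big(\sum_bY_b\ge m_0\Big)\le\big(O(1)/L\big)^{L}=n^{-\omega(1)}.$$

If $\sum_bY_b<m_0$ and no block contains more than $L$ elements of $\Lambda$, then $\Lambda^*\setminus\{z\}$ misses one of the $m_0$ pools of $z$. A union bound over $z$ completes the proof. □

Propositions 1–4 combine to give the construction.

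**Theorem 1.** *Assume (1), define $T$ by (2), and fix $\varepsilon\in(0,1/2]$. For large $n$ there is a $(w,V)$-design with at most $(1+\varepsilon)T$ rows that $n^{O(1)}$-resolves all but an $n^{-\omega(1)}$ fraction of the $d$-subsets of $[n]$. It can be constructed deterministically in time polynomial in $n$.*

*Proof.* We may assume $V\le n$, since $T=2d$ for all $V\ge n$. Let $q$ be the largest power of two with $q^2\le W/L^3$. Put $m=\lfloor\varepsilon q\rfloor$ and $H=mV$. By (1),
$$q\to\infty,\qquad q^2=o(B),\qquad \ln H\ge(\tfrac12-o(1))\ln(V^2W).$$

*The design.* Apply Proposition 2 to the $2K+1$ profiles $\mu_i$. By (8), their height bound $P=2UE$ satisfies $\ln P\le(\frac12+o(1))\ln(n/d)$. Thus $\rho\le(1+o(1))\tau$, and we obtain at most
$$(2+o(1))(1+\varepsilon)^2N\tau$$
profiles of height at most $H$. Applying Proposition 2 separately to $\gamma$ gives $O(\tau)=o(N\tau)$ more.

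Realize each of these profiles by Proposition 1, using at most $(1+o(1))(1+\varepsilon)d/N$ rows for each. Stack the resulting matrices and $M_0$ to form $M$. The number of rows is at most $(1+o(1))(1+\varepsilon)^3T$.

Since $\tau\le L$, there are $O(L^{3/2})$ profiles. Each contributes weight at most $mq+1\le q^2\le W/L^3$. Together with the weight $m_0$ of $M_0$, this totals $o(W)$. So $M$ is a $(w,V)$-design. Every step is given by an explicit formula.

*Recovery.* Let $\Lambda$ satisfy the conclusion of Proposition 4, and let $h$ be $\Lambda$-admissible. Write $h=h'+h''$, with $h'$ supported on the good blocks and $h''$ on the bad ones.

By Propositions 1 and 2, each row of each profile in (5) is a combination of rows of $M$ with coefficient sum $n^{O(1)}$. We may therefore take $\Delta=n^{O(1)}\|Mh\|_1$ in Proposition 3. Summing over the good blocks gives
$$\|h'\|_1\le n^{O(1)}\|Mh\|_1.$$
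Consequently
$$\Gamma:=\|M_0h''\|_1\le\|Mh\|_1+m_0\|h'\|_1\le n^{O(1)}\|Mh\|_1.$$

The vector $h''$ is nonnegative outside $\Lambda^*$. If $z\notin\Lambda^*$, some pool of $M_0$ contains $z$ and avoids $\Lambda^*$, so $0\le h''_z\le\Gamma$. If $z\in\Lambda^*$, some pool meets $\Lambda^*$ only in $z$, so $|h''_z|\le\Gamma+n\Gamma$. Hence $\|h''\|_1\le n(n+1)\Gamma$, and $M$ $n^{O(1)}$-resolves $\Lambda$.

*Sets of size exactly $d$.* The random set of Proposition 4 has at least $d$ elements with probability $1-e^{-\Omega(d)}=1-n^{-\omega(1)}$. On that event, a uniformly chosen $d$-subset of it is uniform among all $d$-subsets of $[n]$. The subset inherits the property of being $n^{O(1)}$-resolved.

Finally, run the construction with $\varepsilon/8$ in place of $\varepsilon$ to obtain the stated number of rows. □

The rows of one layer of $M_0$ sum to the all-ones vector. All solutions of $Mx'=Mx$ therefore have the same coordinate sum. On resolved sets, it follows that $\ell_1$ minimization recovers a nonnegative $x$ even if the sign constraint is omitted.

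**Lower bounds.** The two terms in (2) have different causes. The first is geometric and rests on the link between nonnegative recovery and faces of polytopes [7].

We use McMullen's upper bound theorem [20]. It says that a $k$-dimensional polytope with $v$ vertices has no more faces of any dimension than the cyclic polytope with the same parameters. The cyclic polytope has $h$-vector $h_i=h_{k-i}=\binom{v-k+i-1}{i}$ for $i\le k/2$, and $\sum_ih_i2^{k-i}$ proper faces. So the convex hull of $n$ points in $\mathbb R^t$ has at most
$$2^{t+2}\sum_{i\le t/2}\binom ni \tag{10}$$
faces.

**Proposition 5.** *Let $d\le n^{1-c}$ and fix $\varepsilon\in(0,1/2]$. Any real matrix with $n$ columns and $t\le2(1-\varepsilon)d$ rows resolves only an $o(1)$ fraction of the $d$-sets.*

*Proof.* Let $\Lambda$ be resolved. Let $F$ be the smallest face of the convex hull of the columns that contains $y=M\mathbf 1_\Lambda/d$.

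The point $y$ lies in the relative interior of $F$. Hence a column lies in $F$ exactly when it has positive weight in some convex combination of columns equal to $y$. Since $\Lambda$ is resolved, the only such combination is $\mathbf 1_\Lambda/d$. The columns in $F$ are therefore exactly those indexed by $\Lambda$, and distinct resolved sets give distinct faces.

Put $s=(1-\varepsilon)d\ge d/2$. By (10), the number of resolved sets is at most
$$4^{d+1}(en/s)^s\le4(8e)^d(n/d)^{(1-\varepsilon)d}.$$
Dividing by $\binom nd\ge(n/d)^d$ gives a quantity tending to zero. □

This argument also justifies the statement about faces in the main text. The second term in (2) comes from the variance argument of Erdős and Rényi [9] and Djackov [5], adapted to limited weight and volume.

**Proposition 6.** *Assume (1) and fix $\varepsilon\in(0,1/2]$. Let $M$ be a $(w,V)$-design with $t$ rows, where*
$$d\le t\le(1-\varepsilon)\frac{2d\ln(n/d)}{\ln(V^2W)}.$$
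*Any family of $d$-sets on which $\Lambda\mapsto M\mathbf 1_\Lambda$ is injective contains only an $o(1)$ fraction of all $d$-sets.*

*Proof.* Let $\Lambda$ be uniform and put $Y=M\mathbf 1_\Lambda$. Sampling without replacement does not increase variance, so
$$\mathbb E\|Y-\mathbb EY\|_2^2\le\frac dn\sum_{i,z}M_{iz}^2\le dV^2\min(w,t)\le tV^2W.$$
The last step uses $t\ge d$. By Markov's inequality, with probability at least $1-1/L$ the integer vector $Y$ lies within distance $R=\sqrt{tV^2WL}$ of its mean.

Unit cubes centered at the integer points of this ball are contained in the concentric ball of radius $2R$. Comparing volumes, the number of these points is at most
$$(8\pi eR^2/t)^{t/2}=(8\pi eV^2WL)^{t/2}\le(n/d)^{(1-\varepsilon+o(1))d}.$$
Here we used $\ln L=o(\ln(V^2W))$. The family thus contains at most a fraction
$$1/L+(n/d)^{-(\varepsilon-o(1))d}=o(1)$$
of the $d$-sets. □

Propositions 5 and 6 show that Theorem 1 is sharp.

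**Theorem 2.** *Assume (1), define $T$ by (2), and fix $\varepsilon\in(0,1/2]$. Every $(w,V)$-design with at most $(1-\varepsilon)T$ rows resolves only an $o(1)$ fraction of the $d$-subsets of $[n]$.*

*Proof.* If $\tau=1$, apply Proposition 5. Otherwise add zero rows until $t=\lfloor(1-\varepsilon)T\rfloor$, which is at least $d$. Distinct resolved $d$-sets $\Lambda$ and $\Lambda'$ have distinct readings, because $\mathbf 1_{\Lambda'}-\mathbf 1_\Lambda$ is nonzero and $\Lambda$-admissible. Proposition 6 now applies to the family of resolved sets. □
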